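# The Minimax Cost of Selecting a Good Subset under Combinatorially Structured Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the selection of $m$ good options out of $K$ when each measurement, or probe, has a price and returns noisy values for a known subset of the options. Let $k=\min\{m,K-m\}$. When every selected option must be nearly optimal, we show that the minimax cost is given by one entropy maximization over fractional packings of the probes. The formula is exact up to universal constants for every probe family and all prices, once $k$ exceeds the logarithm of the number of probes. It is also exact up to constants for every family when $k$ is a fixed power of $K$. For smaller $k$ we determine its worst-case error. When only the average quality of the selection matters, the cost can be polynomially smaller than the covering number of the probes. We give a second formula for this case. It is exact up to constants for every family when $k$ is proportional to $K$, and it is always within a factor doubly logarithmic in the number of probes.

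## 1. Introduction

Suppose that a city can repair $m$ road segments and wants to choose the worst ones. An inspection run reports noisily on every segment along its route, and routes overlap and differ in price. How much must be spent on inspection? Wu, György & Szepesvári (2015) formalized this question, calling the segments *arms* and the routes *probes*. They considered two goals. In *strong* PAC subset selection, each returned arm must be within $\varepsilon$ of the $m$-th best. In *average* PAC subset selection, only the average of the returned arms must be within $\varepsilon$ of the optimum.

For both goals, their algorithm repeatedly covers the undecided arms with probes. For $m\le K/2$, its worst-case guarantee is at best of order $\rho\,\varepsilon^{-2}\log(K/\delta)$, where $\rho$ is the fractional covering number and $\delta$ is the error probability. They give no lower bound for subset selection with general probes, and they leave probes with costs as an open problem. Even for $m=1$, they ask which quantity between $1$ and $K$ belongs inside the logarithm (their Appendix B.2).

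To our knowledge, tight worst-case answers were available only for disjoint probes. For single-arm probes they are due to Even-Dar et al. (2002) and Mannor & Tsitsiklis (2004) when $m=1$, to Kalyanakrishnan & Stone (2010) and Kalyanakrishnan et al. (2012) for strong selection, and to Zhou et al. (2014) for average selection. Zhou & Tian (2022) allow unequal variances and find an entropy term in the answer. Chen et al. (2023) solve the case $m=1$ when the probes partition the arms. For overlapping observations, Chen et al. (2021) use fractional packings to bound regret, while Jourdan et al. (2021) and Russo et al. (2025) give identification algorithms that are optimal as $\delta\to0$.

In this paper we treat arbitrary probes with arbitrary costs. Let $c_i$ be the cost of the cheapest probe containing arm $i$, and let $Y$ be the set of fractional packings. In Section 3 we show that the minimax cost of strong selection is of order

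$$\frac1{\varepsilon^2}\,\max_{y\in Y}\ \sum_{i=1}^K y_i\log\frac{\min\{kc_i,\rho\}}{\delta\,y_i}$$

whenever $k/\delta$ is at least a fixed power of the logarithm of the number of probes. We also prove a lower bound that depends on the gaps between the arms. In Section 4 we give the corresponding results for average selection. A key tool in both lower bounds is a *random* packing, whose weights are the likelihood ratios of the arms' own samples. All proofs are in the appendix.

## 2. Preliminaries

### 2.1. Notation

We write $[K]=\{1,\dots,K\}$. For a nonnegative vector $v$, let $v(A)=\sum_{i\in A}v_i$ and $|v|=v([K])$, and let $\mathrm{top}_k(v)$ be the sum of the $k$ largest entries of $v$. Logarithms are natural, $\log^+=\max\{\log,0\}$, and $0\log(1/0)=0$. The symbols $\lesssim$ and $\asymp$ hide universal constants only.

### 2.2. Problem Formulation

A family $\mathcal P\subset2^{[K]}$ of probes covers $[K]$. Probe $p$ costs $c_p$, with the normalization $\min_pc_p=1$. Using $p$ reveals a fresh reward from each arm in $p$. As in Wu et al. (2015), all rewards are independent and sub-Gaussian with parameter $\sigma^2=1/4$, and the means $\mu_i$ differ by at most $1$.

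An algorithm chooses probes sequentially, stops, and returns a set $\hat S$ of $m$ arms, where $1\le m<K$. Let $\mu_{(1)}\ge\dots\ge\mu_{(K)}$ be the sorted means. In every environment, with probability at least $1-\delta$, we require one of the following.

(i) *Strong selection:* $\min_{i\in\hat S}\mu_i\ge\mu_{(m)}-\varepsilon$.

(ii) *Average selection:* $\sum_{i\in\hat S}\mu_i\ge\sum_{j\le m}\mu_{(j)}-s$, where $s=m\varepsilon$ is the *slack*.

Let $N_{\min}(\varepsilon,\delta)$ and $N_{\rm avg}(s,\delta)$ be the infima, over such algorithms, of the worst-case expected cost. Our upper bounds hold with probability one, so the results also apply to fixed budgets. We assume $\delta\le1/16$ throughout, and $\varepsilon\le1/8$ for strong selection.

Negating the rewards and complementing $\hat S$ exchanges $m$ with $K-m$ and preserves (ii). It also preserves the property

$$\min_{i\in\hat S}\mu_i\ge\max_{j\notin\hat S}\mu_j-\varepsilon,\tag{1}$$

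which implies (i) and which our algorithm guarantees. Our lower bounds for (i) use only environments with $\mu_{(m)}-\mu_{(m+1)}>\varepsilon$, on which (i) and (1) coincide. We therefore *assume from now on that $m=k\le K/2$.*

### 2.3. Covers and Packings

For demands $n\in[0,\infty)^K$, linear programming duality gives

$$\mathcal C_{\rm LP}(n)=\min\Big\{\sum_pc_pq_p:\ q\ge0,\ \sum_{p\ni i}q_p\ge n_i\ \text{for all }i\Big\}=\max_{y\in Y}\langle y,n\rangle,$$

where $Y=\{y\ge0:y(p)\le c_p\text{ for all }p\}$ is the set of *packings*. Put $\rho=\mathcal C_{\rm LP}(\mathbf 1)$ and $c_i=\min_{p\ni i}c_p$. Every packing satisfies $y_i\le c_i\le\rho$ and $|y|\le\rho$. If an algorithm observes each arm $i$ a total of $T_i$ times, then its cost is at least $\mathcal C_{\rm LP}(T)$.

Let $d$ be the largest size of a probe, and let $f$ be the largest number of probes containing one arm. Define

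$$\lambda=\min\{d,\ \log(ef)\}.$$

Then $1\le\lambda\le\min\{K,\log(e|\mathcal P|)\}$, and $\lambda=1$ for disjoint probes.

We obtain integral covers by the standard method of randomized rounding with alteration (Srinivasan, 2001).

**Lemma 1.** *Let $q$ be an optimal fractional cover for $n$. Use each probe $p$ an independent $\mathrm{Poisson}(4q_p)$ number of times, and let $Z_i$ be the number of observations of arm $i$. The expected cost is $4\mathcal C_{\rm LP}(n)$, and the shortfall $\max\{0,\lceil n_i-Z_i\rceil\}$ has expectation at most $e^{-n_i}$. Hence some fixed batch of probes meets all demands at cost at most $4\mathcal C_{\rm LP}(n)+\sum_ic_ie^{-n_i}$.*

## 3. Strong PAC Subset Selection

Define

$$\Psi=\max_{y\in Y}\sum_iy_i\log\frac{\min\{kc_i,\rho\}}{\delta y_i},\qquad\gamma=1+\frac{\log\lambda}{\log(k/\delta)}.$$

This section proves that

$$\frac{\Psi}{\gamma\,\varepsilon^2}\ \lesssim\ N_{\min}(\varepsilon,\delta)\ \lesssim\ \frac{\Psi}{\varepsilon^2}.\tag{2}$$

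We have $\gamma\le2$ if $k\ge\log|\mathcal P|$, and $\gamma\le1+1/\alpha$ if $k\ge K^\alpha$. Below, a *prefix* of a set of arms is an initial segment in decreasing order of the current estimates.

### 3.1. Halving with Costs

We first need a subroutine that samples arms one at a time, each through its cheapest probe. It adapts the elimination schemes of Even-Dar et al. (2002) and Zhou et al. (2014) so that the total cost of the remaining arms decreases geometrically.

**Algorithm 1** Halving$(A,k,u,\delta)$

1. If $|A|\le k$, return $A$. Otherwise set $A_1=A$ and $h=1+\log(1/\delta)/k$.
2. For $j=1,2,\dots$, until $A_j$ is empty:
   - Set $v_j=\frac u{30}(\frac34)^j$ and $W_j=c(A_j)$.
   - Estimate each arm of $A_j$ from $\lceil4jh/v_j^2\rceil$ fresh observations.
   - Set aside $F_j=\{i\in A_j:c_i>W_j/(8k)\}$, keeping their estimates.
   - Let $A_{j+1}$ be the shortest prefix of $A_j\setminus F_j$ with $c(A_{j+1})\ge W_j/4$. If there is none, take all of $A_j\setminus F_j$.
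3. Return the $k$ arms of $\bigcup_jF_j$ with the highest estimates.

**Lemma 2.** *Let $u\le1$. Algorithm 1 costs $O(c(A)h/u^2)$. If $|A|\ge k$, then with probability at least $1-\delta$ the total mean of its output is within $ku$ of that of the best $k$ arms of $A$.*

### 3.2. Covering According to an Entropic Packing

The main algorithm uses a maximum-entropy packing to divide the error probability among the arms. One batch of probes then settles all the expensive arms, and reduces the cheap ones to a list that can be examined arm by arm.

**Algorithm 2** EntropicCover

1. Set $\varepsilon'=\varepsilon/5$, $\delta'=\delta/8$ and $b_i=\min\{k^3c_i,\rho\}$. Let $y\in Y$ maximize $\sum_iy_i\log\frac{eb_i}{\delta'y_i}$, and put $x_i=\log\frac{b_i}{\delta'y_i}$.
2. Estimate all arms using the fixed batch of Lemma 1 for the demands $x/\varepsilon'^2$.
3. Let $B=\{i:c_i<\rho/k^3\}$. Let $A$ be the shortest prefix of $B$ with $c(A)\ge2\rho/k^2$, or $A=B$ if there is none.
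4. Start with $F=\varnothing$. Repeat $\min\{k,|A|\}$ times: add to $F$ the output of Halving$(A\setminus F,1,\varepsilon',\delta'/k)$.
5. Re-estimate each arm of $F$ from $\lceil\varepsilon'^{-2}\log(2k/\delta')\rceil$ fresh observations.
6. Return the $k$ arms of $F\cup([K]\setminus B)$ with the highest estimates.

**Theorem 3.** *Algorithm 2 costs $O(\Psi/\varepsilon^2)$ and satisfies (1) with probability at least $1-\delta$.*

No integrality gap appears in this bound, because the entropy term pays for the rounding.

### 3.3. Lower Bounds

Fix a reference arm $o$ and gaps $\Delta_i\in(\varepsilon,1/2]$ for $i\ne o$. For $\Gamma\subset[K]\setminus\{o\}$, let $D^\Gamma$ be the Gaussian environment with variance $1/4$ whose means are $0$ at $o$, $+\Delta_i$ on $\Gamma$, and $-\Delta_i$ elsewhere.

**Theorem 4** (Gap-dependent lower bound)**.** *Let $y\in Y$, and put $z_i=y_i/\Delta_i^2$ for $i\ne o$ and $z_o=0$. For every algorithm for strong selection, there is a set $\Gamma$ of size $k-1$ such that the expected cost in $D^\Gamma$ is at least*

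$$\frac1{64}\sum_iz_i\log\frac{\min\{k,\ |z|/z_i\}}{\delta}.$$

The proof is a weighted form of the counting idea of Kalyanakrishnan et al. (2012): the $k$ ways of missing one good arm share a single error budget.

A fixed packing cannot detect that a probe must be repeated until its most misleading arm is resolved. The next lemma captures this effect.

**Lemma 5** (Random packing)**.** *Let $y\in Y$, $U\subset[K]$ and $0<\Delta\le1/2$. For $j\in U$, let $t_j\ge5$ satisfy $y_je^{t_j}\le c_j/\lambda$, and let $0\le\pi_j\le e^{-t_j}$. Start from a Gaussian environment with variance $1/4$, and raise the mean of each $j\in U$ by $\Delta$, independently with probability $\pi_j$.*

*Let $P_j^1$ and $P_j^0$ be the laws of a run when arm $j$ is forced to be raised and not raised, respectively. For any algorithm that stops almost surely, and any events $E_j$ determined by its run,*

$$\mathbb E[\mathrm{cost}]\ge\frac1{288\Delta^2}\sum_{j\in U}y_jt_j\Big(P_j^1(E_j)-e^{t_j}P_j^0(E_j)-\frac14\Big).$$

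Combining the two bounds completes (2).

**Theorem 6.** *For every probe family and all costs, $N_{\min}(\varepsilon,\delta)\gtrsim\Psi/(\gamma\varepsilon^2)$.*

### 3.4. Special Cases

The table evaluates $\Psi$, with unit costs except in the first row. A family is *regular* if all probes have size $d$ and all arms lie in equally many probes. The values follow from Jensen's inequality.

| Probes | $\Psi$ |
|---|---|
| Single arms with costs $c_i$ | $\sum_ic_i\log\big(\min\{k,\rho/c_i\}/\delta\big)$ |
| A partition into $r$ probes of sizes $d_1,\dots,d_r$ | $\sum_{j\le r}\log\big(d_j\min\{k,r\}/\delta\big)$ |
| A regular family | $(K/d)\log\big(\min\{kd,K\}/\delta\big)$ |

The first two rows have $\gamma=1$. The first contains the classical bandit rate and is the analogue for costs of the result of Zhou & Tian (2022). The second extends Chen et al. (2023) to every $m$.

With unit costs and $k\ge K^{1/3}$, the set $B$ in Algorithm 2 is empty and $\gamma\le4$. *In this range, a single non-adaptive batch is minimax optimal up to a universal constant for every probe family.*

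The factor $\gamma$ in (2) cannot be improved. Fix $d$ and $k$, let $K$ be large, and take all $d$-subsets as unit-cost probes. Then $\lambda=d$ and $\Psi/\gamma=(K/d)\log(k/\delta)$. The bandit algorithm of Kalyanakrishnan & Stone (2010), whose analysis uses only Hoeffding bounds, solves strong selection in at most $\lceil\log_2K\rceil$ rounds. In round $j$ it samples each of $O(K2^{-j})$ arms $O((16/9)^j(j+\log(k/\delta))/\varepsilon^2)$ times. Serving these arms $d$ at a time costs $O((K/d+K^{0.9})\log(k/\delta)/\varepsilon^2)$, which matches the left side of (2).

## 4. Average PAC Subset Selection

Fix a slack $0<s\le k/4$, and put $u=s/k$, $\ell=\log(1/\delta)$ and $h=1+\ell/k$. The cost now has two parts. The first is the cost of estimating any $k$ given arms well on average:

$$\Phi(s)=\min\big\{\mathcal C_{\rm LP}(n):\ \mathrm{top}_k\big((\phi(n_i))_i\big)\le s\big\},\qquad\phi(n)=\frac1{\sqrt{1+n}}+\frac1{1+sn/\ell}.$$

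The second is the cost of narrowing the arms down to $O(k)$ candidates. Call a packing $y$ *spread* if $\max_iy_i\le|y|/k$, and define

$$\Lambda=\max_{y\in Y\text{ spread}}\ \sum_iy_i\log\frac{e\min\{c_i,|y|/k\}}{y_i},\qquad\Psi_{\rm avg}(s)=\Phi(s)+\frac{\Lambda}{u^2}.$$

The next lemma supplies the batch used by the algorithm. Put $\omega_i=\min\{1,khc_i/\Lambda\}$, and call arm $i$ *cheap* if $\omega_i<1$.

**Lemma 7.** *Let $n^*$ attain $\Phi(s)$, and let $O=\{i:\phi(n_i^*)>2u\}$.*

*(a) We have $|O|<k/2$, and $n_i^*\ge h/(16u^2)$ for $i\notin O$.*

*(b) There is $x\ge0$ with $\mathcal C_{\rm LP}(x)\le2\Lambda$ and $\sum_i\omega_ie^{-x_i}\le2kh$. Moreover, some fixed batch of cost $O(\Psi_{\rm avg}(s))$ meets the demands $64n^*+x/u^2$ outside a set $Q$ of at most $6s$ arms.*

**Algorithm 3** ScreenAndCompare

1. Estimate the arms using the batch of Lemma 7.
2. Let $A$ be the shortest prefix of $[K]\setminus(O\cup Q)$ with $\omega(A)\ge2k$, or the whole set if there is none.
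3. Run Halving with parameters $(k,u,\delta^2)$ on the cheap arms of $A$. Let $F$ consist of its output, the arms of $A$ that are not cheap, and $O\cup Q$.
4. Run the batch again, and return the $k$ arms of $F$ with the highest new estimates. Unobserved arms receive the estimate $0$.

**Theorem 8.** *Algorithm 3 costs $O(\Psi_{\rm avg}(s))$ and solves average selection with slack $24s$.*

**Theorem 9.** *For every probe family and all costs,*

$$N_{\rm avg}(s/2048,\delta)\gtrsim\frac{\Psi_{\rm avg}(s)}{\gamma'},\qquad\gamma'=1+\frac1h\log^+\min\Big\{\lambda,\ \frac{\lambda\rho}k,\ \frac Kk\Big\}.$$

The bounds match up to constants in the cost and the slack whenever $k\asymp K$, $k\gtrsim\lambda\rho$, or $\lambda\lesssim1$. In all cases $\gamma'\le1+\log\log(e|\mathcal P|)$.

For a regular family with unit costs,

$$\Psi_{\rm avg}(s)\asymp\frac K{du^2}\Big(\log\big(e\min\{d,K/k\}\big)+\frac{\log(1/\delta)}k\Big).$$

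At $d=1$ this gives both regimes of Zhou et al. (2014).

For irregular families, the covering number can be polynomially too large. Take unit costs, constant $\delta$ and $m=K/2$. Let there be $r=K^{2/3}$ single-arm probes and one probe containing all other arms. Assign demand $O(r^2/s^2)$ to each isolated arm and $O(1/\varepsilon^2)$ to the others. This gives $\Phi(s)=O(1/\varepsilon^2)$, and (8) and (9) in the appendix give $\Lambda/u^2\lesssim\Phi(s)$. The cost is therefore $O(1/\varepsilon^2)$. The worst case of Theorem 6 of Wu et al. (2015) is at least $K^{2/3}/\varepsilon^2$ for this family.

## 5. Conclusions

We expressed the minimax cost of both PAC subset selection problems through convex programs, for arbitrary overlapping probes with costs. For strong selection, the expression is exact up to constants once $k/\delta\ge\lambda^{\Omega(1)}$. Below this threshold we have determined the worst-case error of the formula, but not the cost of each individual family. That question remains open, as does the corresponding one for average selection when $\gamma'$ is large. It would also be interesting to approach Theorem 4 with an algorithm that does not know the gaps.

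## A. Proofs

### A.1. Standard Tools

An empirical mean of $n$ rewards exceeds its mean by more than $v$ with probability at most $e^{-2nv^2}$, and the same holds for the lower tail. If $X$ is a sum of independent $[0,1]$-valued variables with $\mathbb EX\le b\le a$, then

$$\Pr(X\ge a)\le(eb/a)^a.\tag{3}$$

We use Lemma 1 of Kaufmann et al. (2016), which applies because a probe can be simulated by pulling its arms in turn. Take two Gaussian environments with variance $1/4$ and means $\mu,\mu'$, and an algorithm that stops almost surely. For every event $E$ determined by the run,

$$2\sum_i(\mu_i-\mu_i')^2\,\mathbb E_\mu T_i\ge\mathrm{kl}\big(P_\mu(E),P_{\mu'}(E)\big).\tag{4}$$

The binary relative entropy satisfies $\mathrm{kl}(a,b)\ge a\log(1/b)-\log2$ and $\mathrm{kl}(a,b)\ge2(a-b)^2$. In the lower bounds we may assume that all expected costs are finite.

Let $\mathrm{val}(V)$ be the sum of the $k$ largest means in $V$. Given estimates $\hat\mu_i$, put $\xi_i=\min\{1,|\hat\mu_i-\mu_i|\}$. We use two exchange facts.

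**(E1)** Let $T$ be a best $k$-subset of $V$. Suppose that $V'\subset V$ contains $k$ arms that are overestimated by at most $v$, and whose estimates are at least those of all arms in $V\setminus V'$. Then $\mathrm{val}(V)-\mathrm{val}(V')\le kv+\xi(T\setminus V')$.

Indeed, at least $|T\setminus V'|$ of these $k$ arms lie outside $T$. Replacing $i\in T\setminus V'$ by one of them loses at most $v+\xi_i$.

**(E2)** The $k$ arms of $V$ with the highest estimates have total mean at least $\mathrm{val}(V)-\xi(V)$.

Indeed, pair each missed arm $i\in T$ with a selected arm $j\notin T$. Each pair loses at most $\xi_i+\xi_j$.

### A.2. Proof of Lemma 1

The shortfall is at most $e^{n_i-Z_i}$. The variable $Z_i$ is Poisson with mean at least $4n_i$, so $\mathbb Ee^{-Z_i}\le e^{-4(1-1/e)n_i}\le e^{-2n_i}$. Fill each shortfall with the arm's cheapest probe, and fix an outcome whose total cost is at most its expectation. ∎

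### A.3. Proof of Lemma 2

We have $W_{j+1}\le3W_j/8$. Hence the loop ends, and the cost is of order at most $c(A)hu^{-2}\sum_jj(2/3)^j$.

Let $V_j=F_1\cup\dots\cup F_{j-1}\cup A_j$. If round $j$ discards any arm, then $|A_{j+1}|\ge2k$. Thus $|V_j|\ge k$ for all $j$. Let $T^j$ be a best $k$-subset of $V_j$, and condition on the rounds before $j$.

Measure costs in units of $W_j/(8k)$, so that every arm of $A_j\setminus F_j$ costs at most one unit. Among these arms, the ones overestimated by more than $v_j$ have expected total cost at most $8ke^{-8jh}$. By (3), their total cost reaches $k$ with probability at most $(8e^{1-8jh})^k\le\delta^{4j}$.

If this does not happen and some arm is discarded, then $A_{j+1}$, which costs at least $2k$ units, contains $k$ arms overestimated by at most $v_j$. By (E1),

$$\mathrm{val}(V_j)-\mathrm{val}(V_{j+1})\le kv_j+\xi\big(T^j\cap(A_j\setminus F_j)\big).$$

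The set $(T^j\cap A_j)\cup F_j$ is fixed before round $j$ and has at most $9k$ arms. By a union bound over the signs of the errors, its absolute errors sum to more than $9kv_j$ with probability at most $(2e^{-8jh})^{9k}\le\delta^{4j}$.

Apply (E2) to the final step. The total loss is at most $\sum_j10kv_j=ku$, except with probability $2\sum_j\delta^{4j}\le\delta$. ∎

### A.4. Proof of Theorem 3

*Cost.* The objective in Step 1 has infinite slope at zero, so its maximizer $y$ is positive. Its gradient at $y$ is $x$, and first-order optimality gives $\mathcal C_{\rm LP}(x)=\langle y,x\rangle$. We have $b_i/c_i\le\min\{k,\rho/c_i\}^3$, $y_i\le c_i$ and $1/\delta'\le\delta^{-3}$. Therefore

$$x_i\le3\log\frac{\min\{kc_i,\rho\}}{\delta y_i},$$

and $\mathcal C_{\rm LP}(x)\le3\Psi$. Also $\sum_ic_ie^{-x_i}\le|y|\le\rho$, and $\Psi\ge\rho\log(1/\delta)$. By Lemma 1, Step 2 costs $O(\Psi/\varepsilon^2)$.

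Since $c(A)\le3\rho/k^2$, Steps 4 and 5 cost $O(\rho\log(k/\delta)/(k\varepsilon^2))$, which is again $O(\Psi/\varepsilon^2)$.

*Correctness.* Call an estimate *accurate* if its error is at most $\varepsilon'$. In Step 2, arm $i$ is inaccurate with probability at most $2e^{-2x_i}\le e^{-x_i}=\delta'y_i/b_i$. The following events hold together with probability at least $1-6\delta'$.

- All arms outside $B$ are accurate. They have $b_i=\rho$, so this fails with probability at most $\delta'$.
- Those of the best $k+1$ arms that lie in $B$ are accurate. Each fails with probability at most $\delta'/k^3$.
- The inaccurate arms of $B$ have total cost at most $\rho/k^3$. Their expected total cost is at most $\delta'\rho/k^3$, so Markov's inequality applies.
- All calls in Step 4 succeed, and all estimates in Step 5 are accurate.

If $A\ne B$, then $|A|\ge k$, so Step 6 always has at least $k$ candidates. Let $j$ be the best arm outside the output. It is one of the best $k+1$ arms. If $j$ is a candidate in Step 6, then (1) holds with $2\varepsilon'$ in place of $\varepsilon$.

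Otherwise $|F|=k$, and we claim that every arm of $F$ has mean at least $\mu_j-3\varepsilon'$. If $j\in A$, this holds because $j$ was available in every call. If $j\in B\setminus A$, then the accurate arms of $A$ have total cost at least $\rho/k^2$, so there are at least $k$ of them. They are ranked above the accurate arm $j$, so their means are at least $\mu_j-2\varepsilon'$. One of them is available in every call, which proves the claim.

Thus $k$ candidates have estimates at least $\mu_j-4\varepsilon'$. Every returned arm therefore has mean at least $\mu_j-5\varepsilon'$. ∎

### A.5. Proof of Theorem 4

By continuity we may assume $y>0$. We write $\Gamma+j$ for $\Gamma\cup\{j\}$, and $\Gamma-j$ for $\Gamma\setminus\{j\}$. In $D^\Gamma$, the only correct output is $\Gamma+o$ if $|\Gamma|=k-1$, and it is $\Gamma$ if $|\Gamma|=k$.

For $|\Gamma|=k-1$ and $j\notin\Gamma+o$, let $\alpha(\Gamma,j)$ be the probability of returning $\Gamma+o$ in $D^{\Gamma+j}$. Distinct wrong outputs are disjoint events, so

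$$\sum_{j\in\Gamma'}\alpha(\Gamma'-j,j)\le\delta\qquad\text{whenever }|\Gamma'|=k.\tag{5}$$

By (4), and since $\alpha(\Gamma,j)\le\delta\le1/16$,

$$8\Delta_j^2\,\mathbb E_\Gamma T_j\ge\frac{15}{16}\log\frac1{\alpha(\Gamma,j)}-\log2\ge\frac12\log\frac1{\alpha(\Gamma,j)}.\tag{6}$$

Divide the arms other than $o$ into $2k-1$ groups. To do so, take them in decreasing order of $z_i$ and put each into a currently lightest group. All groups are nonempty, because $K-1\ge2k-1$. Suppose a group has two or more arms. Before its last arm was added it had weight at most $|z|/k$, and that arm weighs no more than this. Hence

$$z(g)\le\max\{z_i,\ 2|z|/k\}\qquad\text{for every group }g\text{ and }i\in g.\tag{7}$$

From each group $g$, independently draw an arm $J_g$ with probabilities proportional to $z$. Let $H$ be an independent uniform set of $k-1$ groups, and let $\Gamma=\{J_g:g\in H\}$. Define

$$\bar\alpha_g=\mathbb E[\alpha(\Gamma,J_g)\mid g\notin H].$$

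Given $g\notin H$, the set $H+g$ is uniform among the $k$-sets of groups containing $g$. Averaging (5) over the representatives of a uniform $k$-set of groups therefore gives $\frac k{2k-1}\sum_g\bar\alpha_g\le\delta$. In particular, $\sum_g\bar\alpha_g\le2\delta$.

The cost is at least $\sum_jy_jT_j$, and $\Pr(g\notin H)\ge1/2$. By (6), Jensen's inequality and the log-sum inequality, the expected cost averaged over $\Gamma$ is at least

$$\frac1{32}\sum_gz(g)\log\frac1{\bar\alpha_g}\ \ge\ \frac1{32}\sum_gz(g)\log\frac{|z|}{2\delta z(g)}.$$

By (7), this is at least $\frac1{32}\sum_iz_i\log\frac{\min\{k,|z|/z_i\}}{4\delta}$. Finally, $\log(a/4)\ge\frac12\log a$ for $a\ge16$. ∎

### A.6. Proof of Lemma 5

Give each arm an infinite tape of rewards, which the algorithm reads in order. For $j\in U$, put $n_j=\lfloor t_j/(8\Delta^2)\rfloor$, so that $n_j\ge t_j/(16\Delta^2)$. Let $L_j$ be the likelihood ratio, raised against not raised, of the first $n_j$ entries of tape $j$. Let $G_j=\{L_j\le e^{t_j}\}$. Since $\mathbb E_j^1L_j=e^{4\Delta^2n_j}\le e^{t_j/2}$, Markov's inequality gives $P_j^1(G_j^c)\le1/8$.

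*The packing.* Set $w_j=y_jL_j\mathbf 1_{G_j}$ for $j\in U$, and $w_j=0$ otherwise. These variables are independent, with

$$w_j\le c_j/\lambda,\qquad\mathbb Ew_j\le y_j(1+\pi_je^{t_j})\le2y_j.$$

Let $H_j$ be the event that $w(p-j)\le8c_p$ for every probe $p\ni j$. It depends only on the other tapes.

The variable $\lambda w(p-j)/c_p$ is a sum of at most $d$ independent $[0,1]$-valued terms, and its mean is at most $2\lambda$. If $\lambda=d$, then $H_j$ always holds. Otherwise $f=e^{\lambda-1}$, and (3) gives $\Pr(H_j^c)\le f(e/4)^{8\lambda}\le1/8$.

Put $\tilde w_j=w_j\mathbf 1_{H_j}$. If $\tilde w_j>0$ for some $j\in p$, then $w(p)\le9c_p$. Thus $\tilde w/9$ is always a packing, and on every run

$$9\cdot\mathrm{cost}\ge\sum_j\tilde w_jT_j.$$

*Its value.* The events $\{T_j\ge n_j\}$ and $E_j\cap\{T_j<n_j\}$ depend on tape $j$ only through its first $n_j$ entries. Changing measure on these entries gives

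$$\mathbb E[\tilde w_jT_j]\ge(1-\pi_j)\,y_jn_j\,P_j^1(T_j\ge n_j,\ G_j,\ H_j)$$

and

$$P_j^1(E_j,\ T_j<n_j,\ G_j)\le e^{t_j}P_j^0(E_j).$$

It follows that

$$P_j^1(T_j\ge n_j,\ G_j,\ H_j)\ge P_j^1(E_j)-e^{t_j}P_j^0(E_j)-\tfrac14.$$

Use $1-\pi_j\ge1/2$ and $n_j\ge t_j/(16\Delta^2)$, and sum over $j\in U$. ∎

### A.7. Proof of Theorem 6

Fix an algorithm with worst-case expected cost $N$, and take all gaps equal to $2\varepsilon$. Apply Theorem 4 to a packing of mass $\rho$, with $o$ its lightest arm. This gives $\rho\lesssim\varepsilon^2N$.

Now let $y$ attain $\Psi$, and write $\Psi=\sum_iy_ia_i$ with $a_i=\log\frac{\min\{kc_i,\rho\}}{\delta y_i}$. Let $O$ consist of the $k$ arms with the smallest terms $y_ia_i$, and pick $o\in O$. Then $\sum_{i\notin O}y_ia_i\ge\Psi/2$. For $y_i>0$, define

$$g_i=\log\frac{\min\{k,\rho/y_i\}}\delta,\qquad t_i=\frac12\log^+\frac{c_i}{\lambda y_i}.$$

If $\rho/y_i\le k$, then $a_i\le g_i$. Otherwise $g_i=\log(k/\delta)$ and $a_i\le g_i+\log\lambda+2t_i$. In both cases,

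$$a_i\le\gamma g_i+2t_i.$$

It suffices to bound the sums of $y_ig_i$ and of $y_it_i$ over $i\notin O$ by $O(\varepsilon^2N)$.

For the first sum, apply Theorem 4 to $y$. Its bound has $Z=\sum_{i\ne o}y_i$ in place of $\rho$ inside the logarithm. This changes the sum by at most $Z\log(\rho/Z)\le\rho$. Hence $\sum_{i\ne o}y_ig_i\lesssim\varepsilon^2N$.

For the second sum, apply Lemma 5 to the base environment $D^{O-o}$, with

$$\Delta=4\varepsilon,\qquad\pi=0,\qquad U=\{j\notin O:t_j\ge5\},\qquad E_j=\{\hat S=O-o+j\}.$$

We have $P_j^1(E_j)\ge15/16$. The laws $P_j^0$ coincide and the events $E_j$ are disjoint, so $\sum_jP_j^0(E_j)\le1$. For $j\in U$ we also have $y_jt_je^{t_j}\le y_je^{2t_j}\le\rho$. The lemma gives

$$\tfrac{11}{16}\sum_{j\in U}y_jt_j-\rho\ \lesssim\ \varepsilon^2N.$$

The arms with $t_j<5$ contribute at most $5\rho$, which completes the proof. ∎

### A.8. Proof of Lemma 7

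(a) If $|O|\ge k/2$, then the $k$ largest values of $\phi(n_i^*)$ sum to more than $s$, a contradiction. For $i\notin O$, each term of $\phi(n_i^*)$ is at most $2u\le1/2$. The first gives $n_i^*\ge1/(8u^2)$, and the second gives $n_i^*\ge\ell/(4ku^2)$. Average these two bounds.

(b) Put $\nu=\Lambda/k$ and $b_i=\min\{c_i,\nu\}$. We first show that every $y\in Y$ satisfies

$$\inf_{x\ge0}\Big(\langle y,x\rangle+\sum_ib_ie^{-x_i}\Big)\le2\Lambda.$$

The left side is continuous in $y$, so assume $y>0$. Since $K>k$, some $\nu'>0$ satisfies $\sum_i\min\{y_i,\nu'\}=k\nu'$. The packing $y_i'=\min\{y_i,\nu'\}$ is spread, with $|y'|/k=\nu'$.

Take $x_i=\log(\min\{c_i,\nu'\}/y_i')\ge0$. This vanishes when $y_i>\nu'$, so $\langle y,x\rangle=\langle y',x\rangle\le\Lambda-|y'|$. Moreover,

$$\sum_ib_ie^{-x_i}\le\sum_iy_i'(1+\nu/\nu')=|y'|+\Lambda.$$

This proves the claim.

By the minimax theorem, a single $x\ge0$ satisfies $\mathcal C_{\rm LP}(x)+\sum_ib_ie^{-x_i}\le2\Lambda$. Since $\omega_i\le hb_i/\nu$, we get $\sum_i\omega_ie^{-x_i}\le2kh$.

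Apply the random rounding of Lemma 1 to $n=64n^*+x/u^2$, and fill the shortfalls of the cheap arms only. Cheap arms have $c_i=b_i$, so the expected cost is at most $4\mathcal C_{\rm LP}(n)+2\Lambda\lesssim\Psi_{\rm avg}(s)$.

Let $Q$ be the set of arms whose demands are still unmet. All of them have $\omega_i=1$. By (a), $n_i\ge x_i+4h/u^2$ outside $O$. Using $e^{-n}\le\phi(n)$ on $O$, we obtain

$$\mathbb E|Q|\le\sum_{i\in O}\phi(n_i^*)+2kh\,e^{-4h/u^2}\le2s.$$

By Markov's inequality, some outcome has both its cost and $|Q|$ within three times these bounds. ∎

### A.9. Proof of Theorem 8

We have $\omega(A)<2k+1$. Hence $A$ has at most $2k$ arms that are not cheap, and its cheap arms have total cost at most $3\Lambda/h$. By Lemma 2, Step 3 costs $O(\Lambda/u^2)$. With Lemma 7, this proves the cost bound. It also gives $|F|\le5k$. We have $|F|\ge k$, since $|A|\ge2k$ whenever Step 2 discards an arm.

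*Estimation errors.* Let $X$ be the error of an empirical mean of at least $n>0$ rewards, and put $\eta=\ell/s$. The inequality $e^{|a|}\le e^a+e^{-a}-1+|a|$ gives

$$\mathbb Ee^{\eta|X|}\le2e^{\eta^2/(8n)}-1+\frac\eta{2\sqrt n}\le\exp\Big(\frac{\eta^2}{4n}+\frac\eta{2\sqrt n}\Big).$$

Since also $\xi_i\le1$, every $i\notin Q$ satisfies $\log\mathbb Ee^{\eta\xi_i}\le2\eta\,\phi(n_i^*)$ in one run of the batch. By independence and Markov's inequality, a fixed set $V$ of at most $rk$ arms outside $Q$, with $r$ an integer, satisfies

$$\xi(V)\le(2r+2)s\qquad\text{with probability at least }1-\delta^2.$$

*Step 2.* An arm outside $O\cup Q$ is overestimated by more than $u$ with probability at most $e^{-x_i-8h}$. The expected $\omega$-weight of such arms is at most $2khe^{-8h}$. By (3), their weight reaches $k$ with probability at most $(2he^{1-8h})^k\le\delta^6$.

If this does not happen and Step 2 discards an arm, then $A$ contains $k$ arms overestimated by at most $u$. By (E1), the loss is at most $ku+4s=5s$, except with further probability $\delta^2$.

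*Step 3.* With probability at least $1-\delta^2$, Halving loses at most $s$ against the best $k$ cheap arms of $A$. Its $j$-th best output is no better than the $j$-th best input. So, for each $j\le k$, it also loses at most $s$ against the best $j$ cheap arms. Thus $\mathrm{val}(F)\ge\mathrm{val}(A\cup O\cup Q)-s$.

*Step 4.* The set $F$ is fixed before the second batch. By (E2), the loss is at most $|Q|+12s\le18s$, except with probability $\delta^2$.

The total loss is at most $24s$, and the failure probability is at most $3\delta^2+\delta^6\le\delta$. ∎

### A.10. Proof of Theorem 9

Fix an algorithm with slack $s'=s/2048$ and worst-case expected cost $N$. All environments below are Gaussian with variance $1/4$. Under any prior, the vector $(\mathbb ET_i)_i$ lies in the compact convex set $\mathcal N=\{n\ge0:\mathcal C_{\rm LP}(n)\le N\}$.

Call an arm *misclassified* if it has positive mean and is not returned, or has negative mean and is returned. Let $M$ be the sum of $|\mu_i|$ over the misclassified arms. If at most $k$ means are nonzero, then at least $k$ are zero, and $M$ equals the loss of the output.

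Suppose that the means are drawn independently, with at most $k/4$ nonzero in expectation. Given that a particular mean is nonzero, more than $k$ are nonzero with probability at most $1/4$. Also, the algorithm fails with probability at most $1/16$ in each environment. Therefore

$$\mathbb EM\le s'+\tfrac5{16}\,\mathbb E\sum_i|\mu_i|.\tag{$*$}$$

*The first term of $\phi$.* This is a weighted Assouad argument. Let $(n,\pi)$ be a saddle point of $\sum_i\pi_i(1+n_i)^{-1/2}$, minimizing over $n\in\mathcal N$ and maximizing over $\pi\in[0,1]^K$ with $|\pi|=k$. Put $\sigma_i=(1+n_i)^{-1/2}$ and $R=\sum_i\pi_i\sigma_i=\mathrm{top}_k(\sigma)$. First-order optimality of $n$ gives

$$\sum_i\pi_i\sigma_i^3n_i'\le\sum_i\pi_i\sigma_i^3n_i\le R\qquad\text{for all }n'\in\mathcal N.$$

Independently, let $\mu_i$ equal $+\sigma_i/16$ or $-\sigma_i/16$, each with probability $\pi_i/8$, and zero otherwise. Let $n_i'=\mathbb ET_i$, so that $\mathbb E[T_i\mid\mu_i=0]\le2n_i'$.

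Compare each sign of $\mu_i$ with $\mu_i=0$, using (4) conditionally on the other means and then Jensen's inequality. Given $\mu_i\ne0$, arm $i$ is misclassified with probability at least $\frac12-\frac{\sigma_i}{16}\sqrt{2n_i'}$. By Cauchy–Schwarz, $\sum_i\pi_i\sigma_i^2\sqrt{n_i'}\le R$. Hence

$$\mathbb EM\ge\frac R{64}\Big(\frac12-\frac{\sqrt2}{16}\Big)\ge\frac38\cdot\frac R{64}.$$

Since $\mathbb E\sum_i|\mu_i|=R/64$, inequality $(*)$ gives $R\le1024s'=s/2$.

*The second term of $\phi$.* Let $\tilde n_i=\mathbb ET_i$ in the environment with all means zero, and put $\tau_i=(1+s\tilde n_i/\ell)^{-1}$. Suppose that a set $B$ of $k$ arms has $\tau(B)>s/2$. Choose $\beta\le1/4$ so that the numbers $\Delta_i=\beta\tau_i$, $i\in B$, sum to $s/8$.

Consider the environments with means $\pm\Delta_i$ on $B$ and zero elsewhere. Under uniformly random signs, any fixed output loses at least $s/16$ with probability at least $1/2$. So there is one sign pattern for which the set of outputs losing at least $s/16$ has probability at least $1/2$ in the zero environment. Under that sign pattern, the same set has probability at most $\delta$.

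Since $\tilde n_i\tau_i\le\ell/s$, inequality (4) gives

$$\frac\ell4\le\frac\ell2-\log2\le2\sum_{i\in B}\tilde n_i\Delta_i^2\le2\beta\cdot\frac\ell s\cdot\frac s8\le\frac\ell{16}.$$

This is a contradiction, so $\mathrm{top}_k(\tau)\le s/2$. The demands $n+\tilde n$ are therefore feasible for $\Phi(s)$, and

$$\Phi(s)\le2N.$$

*The term $\Lambda$.* Let $y$ attain $\Lambda$, and put $\nu=|y|/k$. Since $y$ is spread, the set $O$ of Lemma 7 carries at most half of its mass. Lemma 7(a) gives

$$|y|\le32u^2\Phi(s)/h.\tag{8}$$

In particular, $|y|\lesssim u^2N/h$. Jensen's inequality gives

$$\Lambda\le|y|\log(eK/k).\tag{9}$$

For $y_j>0$, define

$$t_j=\frac12\log\frac{\min\{\nu,c_j/\lambda\}}{y_j},\qquad U=\{j:t_j\ge5\},\qquad V=\sum_{j\in U}y_jt_j.$$

Since $c_j\ge1$ and $\nu\le\rho/k$, the ratio of $\min\{c_j,\nu\}$ to $\min\{c_j/\lambda,\nu\}$ is at most $\max\{1,\min\{\lambda,\lambda\rho/k\}\}$. Therefore

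$$\Lambda\le2V+|y|\big(11+\log^+\min\{\lambda,\lambda\rho/k\}\big).\tag{10}$$

By (8), (9) and (10), it remains to prove $V\lesssim u^2N$. By (8), we may assume $V\ge|y|$.

Start from the zero environment, and raise each $j\in U$ to $u$ with probability $\pi_j=ky_jt_j/(4V)$. Since $y_jt_je^{t_j}\le y_je^{2t_j}\le\nu$, we have $\pi_je^{t_j}\le1$. So Lemma 5 applies, with $E_j=\{j\in\hat S\}$.

The expected number of raised arms is $k/4$. By $(*)$, the expected number of raised arms that are missed is at most $k/2048+5k/64\le k/8$. Thus

$$\sum_{j\in U}y_jt_jP_j^1(E_j)\ge V/2.$$

The output has $k$ arms and $\pi_j\le1/2$, so $\sum_jP_j^0(E_j)\le2k$. Consequently,

$$\sum_{j\in U}y_jt_je^{t_j}P_j^0(E_j)\le2k\nu=2|y|.$$

Lemma 5 now gives $V/4-2|y|\le288u^2N$. Together with (8), this yields $V\lesssim u^2N$. Hence $\Lambda/u^2\lesssim\gamma'N$, and the theorem follows. ∎
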